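# Computing the Cost of Adaptive Timing Attacks on Presburger-Definable Timed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timing leak is dangerous when repeated measurements turn it into a recovery of the secret. Timed opacity concerns a single run, and cannot tell such a leak from that of a password check. We ask how many adaptively chosen runs are needed to find a secret made of a fixed number of $n$-bit integers. We answer this for every system whose timing is definable in Presburger arithmetic, when the timing is observed exactly or through random noise that repetition can remove. This class includes the parametric timed automata with integer parameters on which execution-time synthesis terminates. Up to factors polynomial in $n$, the hardest secrets cost $2^{\rho n}$ runs, and constant success against a uniform secret costs $2^{\sigma n}$ runs, where $\rho$ and $\sigma$ are computable rationals. One attack meets both bounds, in computation time as well. We also synthesize exactly the integer delays that guarantee a given exponent. For general parametric timed automata, the exponents are uncomputable.

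## 1 Introduction

André and Sun [AS19] model a program as a parametric timed automaton (PTA) in which secrets, user inputs and tunable delays are all parameters. The program is *opaque* if its execution time never reveals whether a private location was visited.

Opacity does not say whether a leak can be exploited. Consider two servers holding an $n$-bit secret $s$. The first responds faster when its input satisfies $x\le s$, and the second when $x=s$. Neither is opaque. Yet the first falls to binary search in about $n$ runs, while the second requires about $2^n$ runs. This gap appears in the experiments of [AS19], where a benchmark labeled non-vulnerable is reported as leaking because its timing shows whether a password was correct.

We study the question behind this gap: given a timed system, compute how many runs the best adaptive attacker needs as $n$ grows, and find the delays that make this number large. We solve it when the secret consists of a fixed number of integers and the observed timing is a Presburger-definable function of the integer parameters. Up to factors polynomial in $n$, whose degree depends on the system, we prove the following.

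1. The optimal number of runs is $2^{\rho n}$ in the worst case, and $2^{\sigma n}$ for constant success against a uniform secret. Both exponents are rational and computable. Every non-negative rational occurs as $\rho$.
2. One attack achieves both bounds, even when its computation time is counted. So either a polynomial-time attacker breaks a constant fraction of the secrets, or every attacker, however powerful, needs exponentially many runs to do so. It is decidable which case holds.
3. The delay valuations with given exponents form a computable Presburger set.

These results survive random noise that can be removed by repetition. We show that they fail when an adversary chooses the noise. Our main tool is a theorem that determines the size of optimal set covers in any Presburger-definable family of finite set systems, up to polylogarithmic factors.

**Outline.** Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 states the problems. Section 5 proves the covering theorem, and Section 6 derives an attack and matching lower bounds. Section 7 gives the decidability results, Section 8 treats noise, and Section 9 concludes.

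## 2 Related works

Opacity of timed automata is undecidable when the attacker sees timed actions [Cas09]. It is decidable when only the execution time is seen [AS19, ALMS22], and full execution-time opacity is coNEXPTIME-complete [DL26]. One-clock PTAs with integer parameters are studied in [AAL24]. These works ask what one run reveals.

Volpano and Smith [VS00] give a type system ensuring that a program which accesses its secret only through equality tests does not leak it in polynomial time. This is a sufficient condition. On our class of systems, we decide a guarantee of this kind.

Our attacker is essentially that of Köpf and Basin [KB07], who compute optimal and greedy strategies over a fixed finite key space. Phan et al. [PBP+17] synthesize adaptive attacks by symbolic execution and model counting, also over fixed domains. Tizpaz-Niari et al. [TCT19] synthesize mitigations against an attacker who can learn the whole timing function. To our knowledge, no earlier procedure computes the asymptotic cost of optimal attacks for a general class of infinite-state systems.

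We borrow two ideas from exact learning. First, a halving argument shows that query complexity equals a certificate size up to a logarithmic factor [Mos83, Heg95, HPRW96]. That certificate size is a maximum over all answer functions of a set cover number, so it gives no algorithm for an infinite family of instances. Second, the majority of all candidates can be replaced with the majority of a sample [BCG+96], of constant size when the VC dimension is finite (see [HLM21]).

The balls of Section 5.2 are lattice analogues of Macbeath regions [Mac52]. Section 5.1 uses cell decomposition in the style of [Clu03]. Presburger counting functions are known to be piecewise quasi-polynomial [Woo15]. We need a coarser class that is also closed under quotients and optimization.

## 3 Preliminaries

### 3.1 Parametric timed automata

A PTA [AHV93] is a finite automaton with real-valued clocks, which edges may reset. Guards and invariants compare clocks with integer affine combinations of parameters. As in the program models of [AS19], guards may also compare parameters with each other.

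Our parameters range over $\mathbb N$ and form three vectors: the *design* parameters $d$ (such as sleep durations), the *secret* $s\in\mathbb N^k$, and the *input* $x$. We write $\mathit{Dur}(d,s,x)\subseteq\mathbb R_{\ge0}$ for the set of durations of runs up to their first visit to the final location.

A PTA is *polyhedral* if it is given with a finite union of rational polyhedra defining the relation $t\in\mathit{Dur}(d,s,x)$. Reachability synthesis [JLR15], applied after adding a global clock and a parameter for $t$, returns such a union whenever it terminates [AS19, AAL24]. It always terminates on acyclic PTAs.

### 3.2 Presburger arithmetic

A set or function is *Presburger* if it is first-order definable in $(\mathbb Z,+,<)$. Logarithms are in base 2, and $\|y\|$ is the maximum norm. Given finitely many integer affine forms and a modulus $M$, a *piece* is a non-empty set of integer points obtained by fixing the sign ($-$, $0$ or $+$) of each form and the residue of each coordinate modulo $M$.

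**Fact 1** (quantifier elimination; see [Clu03, Haa18]). *Given finitely many Presburger sets and functions, one can compute forms and a modulus such that each set and each domain is a union of pieces, and each function is affine, with rational coefficients, on each piece of its domain.*

Hence a fixed Presburger function grows at most linearly and can be evaluated in polynomial time. If a Presburger set has finite fibers over $y$, their elements have norm $O(1+\|y\|)$. The lexicographically least element of a non-empty fiber is then a Presburger function of $y$.

**Fact 2** ([Bar94]). *In fixed dimension, the integer points of a rational polytope can be counted in polynomial time.*

A quantifier-free formula with a fixed number of variables and a fixed modulus has polynomially many pieces. So its solutions in a box can be counted in polynomial time. By bisecting the coordinates, they can also be sampled uniformly. We assume that algorithms can draw uniform integers from a given range.

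**Fact 3** ([VC71]). *Suppose that a family of sets cuts out at most $c(t+1)^c$ subsets from any $t$ points. There is an integer $r$, computable from $c$, such that $r$ independent samples from any finitely supported distribution are* representative *with probability at least $1/2$. This means that every set of the family has a sample frequency within $1/6$ of its probability.*

## 4 Timing-attack problems

**Definition 1** (timing model). A *timing model* consists of an observation function $O(d,s,x)$ and a winning relation $W(d,s,x)$, such that every pair $(d,s)$ has a winning input. It is *Presburger* if $W$ is a Presburger set and $O$ is a Presburger function into integer vectors.

In the timing model of a PTA, $O=\mathit{Dur}$, the input is extended with a guess $y\in\mathbb N^k$, and $W$ holds when $y=s$. If each valuation has a single duration, the attacker simply sees the execution time. Section 8 treats attackers who see one duration among several.

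**Lemma 1.** *The timing model of a polyhedral PTA is effectively Presburger, up to an injective recoding of observations.*

*Proof.* There are computable integers $b,\nu$ such that each set $\mathit{Dur}(d,s,x)$ is a union of at most $b$ intervals with endpoints in $\frac1\nu\mathbb Z\cup\{\infty\}$. It is therefore determined by $T=\{j\in\mathbb N: j/(2\nu)\in\mathit{Dur}(d,s,x)\}$, and membership in $T$ is Presburger in $(j,d,s,x)$. There are at most $2b$ integers $j$ such that exactly one of $j-1$ and $j$ belongs to $T$. Their sorted list, padded with $-1$, is the required code. ∎

Presburger models also arise from programs with loops, such as deterministic reversal-bounded counter machines timed by their number of steps [Iba78]. The function $O$ may include visible outputs, or rounding to a fixed clock tick.

Fix $d$, and let $S_N=\{0,\dots,N-1\}^k$ and $n=\lceil\log N\rceil$, for $N\geq 2$. An *attack* is a randomized strategy that knows the model, $d$ and $N$, but not the secret $s\in S_N$. It submits inputs one at a time, each counting as one *run*. It wins if $W(d,s,x)$ holds, and otherwise receives $O(d,s,x)$. Its computing power is unlimited unless stated otherwise. We write $\mathrm{poly}(n)$ for a bound $cn^c$, where $c$ depends only on the model and on $d$.

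**Definition 2** (exponents). A number $\rho$ is the *worst-case exponent* at $d$ if, for all large $N$:

- **(W1)** some attack wins against each $s\in S_N$ with probability at least $2/3$ within $N^\rho\,\mathrm{poly}(n)$ runs;
- **(W2)** every attack with $q$ runs wins with probability at most $\mathrm{poly}(n)\,q/N^\rho$ against some $s\in S_N$.

A number $\sigma$ is the *typical exponent* at $d$ if there is $\eta>0$ such that, for all large $N$ and for $s$ uniform in $S_N$:

- **(T1)** some attack wins with probability $\Omega(1)$ within $N^\sigma\,\mathrm{poly}(n)$ runs;
- **(T2)** every attack with $q$ runs wins with probability at most $\mathrm{poly}(n)\,(q/N^\sigma)^\eta$.

Each exponent is unique if it exists. Informally, a random secret of $kn$ bits offers $\sigma n$ bits of security.

**Example 1.** The server of [AS19] has durations $[1024,1024+5\epsilon]$ if $x\le s$, and $[1024p,1024p+5\epsilon]$ otherwise. Take $p$ as the design parameter. Then $\rho=\sigma=0$ for $p\ne1$, and $\rho=\sigma=1$ for $p=1$. If the test is replaced with $x=s$, then $\rho=\sigma=1$ for every $p$, although the system is opaque only for $p=1$.

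> **Attack-exponent Computation Problem**
> INPUT: A timing model and a design valuation $d$.
> PROBLEM: Compute the two exponents at $d$.

> **Attack-exponent Synthesis Problem**
> INPUT: A timing model and a rational $\alpha$.
> PROBLEM: Synthesize the valuations $d$ at which $\rho\ge\alpha$, and those at which $\sigma\ge\alpha$.

## 5 Covering problems in Presburger arithmetic

For positive functions of an integer vector $y$, write $f\lesssim g$ if $f\le cL^cg$ for some constant $c$, where $L=\log(2+\|y\|)$. Write $f\approx g$ if $f\lesssim g\lesssim f$. On a Presburger set with finite fibers over $y$, including the fiber variables in $L$ changes it only by a constant factor.

### 5.1 Tame functions

A *term* is built from real variables using addition, multiplication by rationals, $\max$ and $\min$. Terms are Lipschitz and positively homogeneous. At each point, a term equals one of finitely many linear forms, which can be listed.

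**Definition 3** (tame function). A positive function $f$ on a Presburger set $D$ is *tame* if
$$f\approx 2^{F(\log\varphi_1,\dots,\log\varphi_m)}$$
for some term $F$ and Presburger functions $\varphi_i:D\to\mathbb Z_{\ge1}$.

Whenever we show that a function is tame, the proof computes $F$ and the $\varphi_i$.

**Lemma 2** (closure).

1. *Tame functions are closed under finite products, quotients, sums and maxima, and under definition by finitely many Presburger cases.*
2. *Let $f(y,z)$ be tame on a set with finite fibers over $y$. Then $\max_z f(y,z)$ and $\sum_z f(y,z)$ are tame on the projection of this set. In particular, so is the cardinality of the fiber.*
3. *For a fixed such $f$, given $y$, one can find in polynomial time a point $z_0$ with $f(y,z_0)\approx\max_z f(y,z)$.*

*Proof.* (1) Products, quotients and maxima are operations on terms, and a sum of two functions is within a factor 2 of their maximum. For a definition by cases, extend each $\varphi_i$ by 1 outside its case and add the terms. This works because terms vanish at the origin.

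(2) By induction, assume that $z$ is a single variable. By Fact 1 and (1), it suffices to treat one piece on which all the $\varphi_i$ are affine. Its fibers are progressions $a(y),a(y)+M,\dots,b(y)$, where $a$ and $b$ are Presburger functions. We treat the half $z\le(a+b)/2$; the half $z\ge(a+b)/2$ is symmetric.

Put $\zeta=1+z-a$ and $\psi=1+b-a$. Up to constant factors, $\varphi_i(y,z)$ equals

- $\max(\varphi_i(y,a),\zeta)$ if its slope in $z$ is positive;
- $\varphi_i(y,a)$ if its slope is zero;
- $\max(\varphi_i(y,b),\psi)$ if its slope is negative.

Since $F$ is Lipschitz, $f\approx2^{G(\log\zeta,\,w)}$ for a term $G$, where $w$ lists logarithms of Presburger functions of $y$.

The values of $\zeta$ lie in $[1,\psi]$ and fall into $O(L)$ dyadic ranges. Conversely, for each real $t\in[0,\log\psi]$, there are $\Omega(2^t)$ values of $\zeta$ within a constant factor of $2^t$. So the maximum and the sum are respectively $\approx 2^{A}$ and $\approx 2^{A'}$, where
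$$A=\max_{0\le t\le\log\psi}G(t,w),\qquad A'=\max_{0\le t\le\log\psi}\big(t+G(t,w)\big).$$

These are terms in $(\log\psi,w)$. Indeed, each maximum is attained at an endpoint, or at a point where two linear forms of $G$ with different slopes in $t$ agree. Such a point is one of finitely many linear forms $t_j(w)$. It thus suffices to take the maximum over the substitutions $t=0$, $t=\log\psi$ and $t=\min(\log\psi,\max(0,t_j(w)))$.

(3) There are polynomially many integer vectors $j$ for which $2^{j_i}\le\varphi_i(y,z)<2^{j_i+1}$ can hold for all $i$. The least such $z$ is a fixed partial Presburger function of $(y,2^{j_1},\dots,2^{j_m})$. Among the vectors $j$ for which it is defined, choose one that maximizes $F(j)$. ∎

**Lemma 3** (asymptotics). *Let $f(d,N,s)$ be tame on $\{(d,N,s):N\ge2,\ s\in S_N\}$. One can compute a modulus $M$, a finite Presburger partition of the valuations $d$, and a rational $\alpha$ for each part and each residue modulo $M$, with the following property. For fixed $d$ in the part and all large $N$ with that residue:*

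1. *$f\le N^\alpha\,\mathrm{poly}(n)$ on a fraction $\Omega(1)$ of $S_N$;*
2. *for some constant $c$ and all $\gamma\in[N^{-1/2},1]$, we have $f\ge\gamma^cN^\alpha/\mathrm{poly}(n)$ outside a fraction $O(\gamma)$ of $S_N$.*

*In particular, if $f$ does not depend on $s$, it is within a factor $\mathrm{poly}(n)$ of $N^\alpha$.*

*Proof.* Apply Fact 1 to the $\varphi_i$. Add to the forms all the affine expressions taken by the $\varphi_i$, with denominators cleared, and the forms $s_l$ and $N-s_l$. Call a form *static* if it involves neither $N$ nor $s$.

Call $s$ *$\gamma$-generic* if every non-static form has absolute value at least $\gamma N$ at $(d,N,s)$. A form that involves $s$ violates this on a fraction at most $2\gamma+1/N$ of $S_N$. The other non-static forms have absolute value at least $N/2$ for large $N$. So only a fraction $O(\gamma)$ of $S_N$ is not $\gamma$-generic.

For a piece $\Pi$ of the domain, let $e_i=0$ if the expression of $\varphi_i$ on $\Pi$ is static, and $e_i=1$ otherwise. Put $\alpha_\Pi=F(e)$. At a $\gamma$-generic point of $\Pi$, we have $\log\varphi_i=e_i\log N\pm O(\log(2/\gamma))$. Since $F$ is homogeneous and Lipschitz,
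$$\log f=\alpha_\Pi\log N\pm O\big(\log(2/\gamma)+\log n\big).\tag{1}$$

Write each non-static form as $N\mu(s/N)$ plus a static form, with $\mu$ affine. Call $\Pi$ *fat* if both of the following hold:

- it agrees with the residues of $d$ and $N$, and with the signs of the static forms at $d$;
- at some $z\in\mathbb R^k$, all the values $\mu(z)$ are non-zero and have the signs prescribed by $\Pi$.

Fatness is decidable by linear programming. It depends on $d$ only through its residue and the signs of the static forms, and these define our partition.

For large $N$, every $\gamma$-generic point lies in a fat piece: take $z=s/N$, and note that $\gamma N\ge\sqrt N$ exceeds all the static summands. Conversely, let $\Pi$ be fat with witness $z$, so that $z\in(0,1)^k$. Every $s$ with the right residue and with $s/N$ in a small fixed neighborhood of $z$ gives a point of $\Pi$, which is $\gamma_0$-generic for a constant $\gamma_0>0$. These $s$ form a fraction $\Omega(1)$ of $S_N$.

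Both items now follow from (1), with $\alpha$ the least $\alpha_\Pi$ over the fat pieces. For the last claim, take $\gamma$ to be a small constant. ∎

### 5.2 Local covers

Fix a Presburger set $K$ of triples $(\pi,x,u)$ with finite fibers over $\pi$. Each *context* $\pi$ gives a set system, with sets $K_{\pi,x}=\{u:(\pi,x,u)\in K\}$ and universe $U_\pi=\bigcup_xK_{\pi,x}$. Let $\tau(\pi)$ be the least number of these sets that cover $U_\pi$.

A subset of the universe that meets every $K_{\pi,x}$ in a small fraction of its points is hard to cover. We show that, for suitable balls, this is the only obstacle.

Apply Fact 1 to $K$ and double the modulus. This splits $K$ into pieces $I_1,\dots,I_J$ with the following property:

> (M) The midpoint of two points of the same $I_j$ belongs to $K$.

Indeed, the midpoint is an integer point with the same signs, and the same residue for the original modulus.

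Let $P_j=\{(\pi,u):\exists x\ (\pi,x,u)\in I_j\}$. Apply Fact 1 to the sets $P_j$, obtaining forms $\lambda_1,\dots,\lambda_\kappa$ and a modulus $M$. Let $\bar\lambda_i$ be the part of $\lambda_i$ that is linear in $u$. For $u\in U_\pi$ and $0<\theta<1$, define the *ball*
$$B_\theta(\pi,u)=\{v: v\equiv u \pmod M\text{ and }|\bar\lambda_i(v-u)|\le\theta\,|\lambda_i(\pi,u)|\text{ for all }i\}.$$

**Lemma 4** (balls).

1. *If $v\in B_\theta(\pi,u)$, then $(\pi,v)$ and $(\pi,u)$ belong to the same sets $P_j$. In particular, $B_\theta(\pi,u)\subseteq U_\pi$.*
2. *If $a$ is a positive integer and $a\theta<1$, then $|B_{a\theta}(\pi,u)|\le(2a+1)^\kappa\,|B_\theta(\pi,u)|$.*

*Proof.* (1) The two points have the same residue and, since $\theta<1$, the same signs.

(2) Classify the points $v\in B_{a\theta}(\pi,u)$ by the integers $\lfloor\bar\lambda_i(v-u)/(\theta|\lambda_i(\pi,u)|)\rfloor$, for those $i$ with $\lambda_i(\pi,u)\ne0$. There are at most $(2a+1)^\kappa$ classes. If $v_0$ belongs to a class, the map $v\mapsto u+v-v_0$ injects this class into $B_\theta(\pi,u)$. ∎

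Write $B(\pi,u)=B_{1/4}(\pi,u)$. A *trace* on this ball is a non-empty set $\{v\in B(\pi,u):(\pi,x,v)\in I_j\}$, for some $j$ and $x$. Let $\delta(\pi,u)\ge1$ be the size of the ball divided by the size of its largest trace. By Lemma 2, $\delta$ is tame. By definition,
$$|K_{\pi,x}\cap B(\pi,u)|\le J\,|B(\pi,u)|/\delta(\pi,u)\quad\text{for all }x.\tag{2}$$

The next lemma is the key step. It turns one set that covers some of a ball into a random set that covers all of the ball evenly.

**Lemma 5** (reflection). *Given $\pi$, $u$ and a pair $(j,x_0)$ defining a trace $T$ on $B(\pi,u)$, one can sample $x$ in polynomial time so that, for every $v\in B(\pi,u)$,*
$$\Pr[v\in K_{\pi,x}]\ge7^{-\kappa}\,|T|/|B(\pi,u)|.$$

*Proof.* Draw $w$ uniformly from $B_{3/4}(\pi,u)$. Since $T$ is non-empty, Lemma 4(1) gives $(\pi,u)\in P_j$, and then $(\pi,w)\in P_j$. Let $x_1$ be least with $(\pi,x_1,w)\in I_j$, and output $x=(x_0+x_1)/2$.

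Fix $v\in B(\pi,u)$. For each $t\in T$, the point $2v-t$ lies in $B_{3/4}(\pi,u)$. If $w=2v-t$, then $(\pi,x,v)$ is the midpoint of $(\pi,x_0,t)$ and $(\pi,x_1,w)$, so $v\in K_{\pi,x}$ by (M). Distinct points $t$ give distinct points $w$. The probability is therefore at least $|T|/|B_{3/4}(\pi,u)|$, and Lemma 4(2) with $a=3$ concludes. ∎

**Proposition 1** (sampler). *Given $\pi$ with $U_\pi\neq\emptyset$, one can sample $x$ in polynomial time so that $\Pr[u\in K_{\pi,x}]\gtrsim1/\delta(\pi,u)$ for every $u\in U_\pi$.*

*Proof.* Partition $U_\pi$ into *cells* by fixing the residue of $u$ modulo $M$, the sign of each $\lambda_i(\pi,u)$ and, for the non-zero ones, the integer $\lfloor\log_{17/16}|\lambda_i(\pi,u)|\rfloor$. There are polynomially many non-empty cells, and their least elements can be listed in polynomial time.

Let $u$ and $u'$ lie in the same cell. Each belongs to the ball $B_{1/16}$ around the other. Since $\frac1{16}+\frac18\cdot\frac{17}{16}\le\frac14$, we also have $B_{1/8}(\pi,u')\subseteq B(\pi,u)$. Apply Lemma 5 at $u$ with a largest trace. By averaging, some $K_{\pi,x}$ contains at least
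$$\frac{|B_{1/8}(\pi,u')|}{7^\kappa\,\delta(\pi,u)}\ \ge\ \frac{|B(\pi,u')|}{35^\kappa\,\delta(\pi,u)}$$
points of $B(\pi,u')$. Comparing with (2) gives $\delta(\pi,u')\le35^\kappa J\,\delta(\pi,u)$.

The sampler picks a non-empty cell uniformly and takes its least element $u'$. It finds a nearly largest trace on $B(\pi,u')$ by Lemma 2(3), and applies Lemma 5. A given $u$ lies in the chosen cell with probability $\gtrsim1$. In that case $u\in B(\pi,u')$, so $u$ is covered with probability $\gtrsim1/\delta(\pi,u')\gtrsim1/\delta(\pi,u)$. ∎

**Theorem 1** (covering numbers). *For every Presburger set $K$ with finite fibers over $\pi$, we have $\tau(\pi)\approx\max_u\delta(\pi,u)$ on the contexts with $U_\pi\ne\emptyset$. In particular, $\tau$ is tame.*

*Proof.* Inequality (2) gives $\tau(\pi)\ge\delta(\pi,u)/J$ for every $u$. Conversely, Proposition 1 covers each point with probability at least some $\varepsilon\gtrsim1/\max_u\delta(\pi,u)$. By a union bound, $\lceil(1+\ln|U_\pi|)/\varepsilon\rceil$ independent samples cover $U_\pi$ with positive probability. Finally, $\ln|U_\pi|=O(L)$. ∎

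## 6 Attack synthesis

In this section we fix a Presburger timing model. We predict observations from a sample of candidate secrets, and use Proposition 1 to look for an input that wins or contradicts the prediction. We then show that no attack does much better.

### 6.1 Predictions and hardness

By Fact 1, a set $\{s:O(d,s,x)=o\}$ is determined by the residue of $(d,x,o)$ and by one threshold for each of finitely many fixed linear forms in $s$. These sets therefore cut out polynomially many subsets from any $t$ points. Let $r$ be the sample size given by Fact 3.

For $p=(p_1,\dots,p_r)\in S_N^r$, the *prediction* $\mathit{pred}_p(x)$ is the most frequent value among the $O(d,p_i,x)$, with ties broken by the least index $i$. For a context $\pi=(d,N,p)$, define
$$K_{\pi,x}=\{s\in S_N: W(d,s,x)\text{ or }O(d,s,x)\ne\mathit{pred}_p(x)\}.$$

To apply Section 5.2, we need finitely many inputs. Call two inputs equivalent if their observations induce the same partition of $S_N$ and they win against the same secrets of $S_N$. Equivalent inputs give the same set $K_{\pi,x}$, and there are finitely many classes. The least $b$ such that every class contains an input of norm at most $b$ is a Presburger function of $(d,N)$. We restrict $K$ to these inputs, which have norm $O(N)$. No set is lost, so (2) holds for all inputs.

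Every secret has a winning input, so $U_\pi=S_N$. The *hardness* of a secret is
$$h(d,N,s)=\max_{p\in S_N^r}\delta\big((d,N,p),s\big).$$
It is tame by Lemma 2, and $1\le h\le N^k$. We write $h(s)$ when $d$ and $N$ are clear.

### 6.2 The attack

**Algorithm 1:** $\mathsf{Attack}(d,N)$

1. Set $V\leftarrow S_N$.
2. Draw $p_1,\dots,p_r$ independently and uniformly from $V$.
3. Draw $x$ by Proposition 1 in the context $(d,N,p)$.
4. Submit $x$. Stop if it wins; otherwise let $o$ be the observation.
5. Let $V'=\{s\in V:O(d,s,x)=o\}$. If $|V'|\le\frac23|V|$, set $V\leftarrow V'$.
6. Go to step 2.

**Proposition 2** (upper bound). *Against each $s\in S_N$, Algorithm 1 wins after at most $h(s)\,\mathrm{poly}(n)$ runs in expectation. Each round takes time $\mathrm{poly}(n)$.*

*Proof.* The secret always belongs to $V$, so $V$ is updated at most $\log_{3/2}N^k\le2kn$ times. Thus $V$ is described by $O(n)$ instances of a fixed quantifier-free formula, with constants of $O(n)$ bits. Fact 2 and Proposition 1 give the time bound.

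Consider one round, conditioned on the past. With probability at least $1/2$, the sample $p$ is representative of $V$. Given $p$, we have $s\in K_{\pi,x}$ with probability at least $1/(h(s)\,\mathrm{poly}(n))$.

Suppose that both events occur and $x$ does not win. Then $o\ne\mathit{pred}_p(x)$, so $o$ has frequency at most $1/2$ in the sample. Hence $|V'|\le(\frac12+\frac16)|V|$, and $V$ is updated. The attack has therefore won after at most $2kn+1$ rounds in which both events occur. ∎

### 6.3 Optimality

**Proposition 3** (lower bounds). *Consider any attack with at most $q$ runs.*

1. *Against some secret, it wins with probability at most $Jq/\max_sh(s)$.*
2. *For $s$ uniform in $S_N$ and every $t>0$, the probability that it wins and that $h(s)\ge t$ is at most $\mathrm{poly}(n)\,q/t$.*

*Proof.* Fix the random choices of the attack, and let $E\subseteq S_N$ be the set of secrets against which it wins. Given a context $\pi=(d,N,p)$, simulate the attack, declaring every input $x$ non-winning and answering $\mathit{pred}_p(x)$. This produces at most $q$ inputs $x_i$. A secret outside all the sets $K_{\pi,x_i}$ yields exactly this interaction, so it is not in $E$. By (2), for all $p$ and $s$,
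$$|E\cap B(\pi,s)|\le Jq\,|B(\pi,s)|/\delta(\pi,s).\tag{3}$$

For item 1, choose $p$ and $s$ maximizing $\delta$, and average (3) over the random choices.

For item 2, we cover the hard secrets by balls with small overlap. For each $s$ with $h(s)\ge t$, choose a context $\pi_s$ with $\delta(\pi_s,s)\ge t$. Let $\omega_i$ be the largest power of two not exceeding $|\lambda_i(\pi_s,s)|$, or $0$ if this value is $0$. Group the hard secrets by their residue modulo $M$ and their vector $\omega$. There are $\mathrm{poly}(n)$ groups.

Fix one group. Give each $v\in S_N$ an *index*, whose $i$-th coordinate is $\lfloor4\bar\lambda_i(v)/\omega_i\rfloor$ if $\omega_i>0$, and $\bar\lambda_i(v)$ otherwise. Choose one member $s$ of the group for each index that occurs in it. The ball $B(\pi_s,s)$ contains all members with the same index, so the chosen balls cover the group.

If $v\in B(\pi_s,s)$, the indices of $v$ and $s$ differ by at most 2 in each coordinate. So each $v$ lies in at most $5^\kappa$ chosen balls. These balls are subsets of $S_N$, and their total size is thus at most $5^\kappa N^k$. By (3), $E$ contains at most $5^\kappa JqN^k/t$ members of the group. Summing over the groups and averaging over the random choices concludes. ∎

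## 7 Decidability and undecidability

### 7.1 Undecidability in general

**Proposition 4** (undecidability). *For timing models of general PTAs, no algorithm distinguishes $\rho=\sigma=0$ from $\rho=\sigma=1$.*

*Proof.* It is undecidable whether some integer valuation $x$ makes a location $\ell$ reachable in a PTA $\mathcal A$ [AHV93]. Build a PTA with input $x$ and one secret $s$ that runs $\mathcal A$ until $\ell$, waits exactly $s$ time units, and enters its final location.

If $\ell$ is never reachable, the observation is always $\emptyset$. The attacker can then only guess, and both exponents are 1. If $\ell$ is reachable for some $x_0$, then $\inf\mathit{Dur}(s,x_0)$ equals $s$ plus a constant. Two runs suffice, and both exponents are 0. ∎

### 7.2 A decidable class

**Theorem 2** (exponents). *Given a Presburger timing model, in particular that of a polyhedral PTA, one can compute a finite partition of the design valuations into Presburger sets, and non-negative rationals $\rho,\sigma$ for each set. These are the worst-case and typical exponents at every valuation of that set. Algorithm 1 achieves (W1) and (T1), and its computation time obeys the same bounds as its number of runs.*

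*Proof.* Apply Lemma 3 to $\max_sh$ and to $h$, and take a common partition and modulus $M$. Call the resulting rationals $\rho$ and $\sigma$. They are non-negative because $h\ge1$. We first let $N$ range over one residue class.

By Proposition 2 and Markov's inequality, Algorithm 1 wins with probability at least $3/4$ within time $h(s)\,\mathrm{poly}(n)$. Lemma 3 then gives (W1) and (T1). Proposition 3(1) gives (W2).

For (T2), we may assume $1\le q\le N^\sigma$. By Lemma 3(2) and Proposition 3(2), for every $\gamma\in[N^{-1/2},1]$, the winning probability is at most
$$O(\gamma)+\mathrm{poly}(n)\,\frac{q}{\gamma^cN^\sigma}.$$
Choose $\eta>0$ with $\eta(c+1)\le1$ and $\eta\sigma\le1/2$, and put $\gamma=(q/N^\sigma)^\eta$. This value lies in the allowed range, and both summands are at most $\mathrm{poly}(n)\,\gamma$.

It remains to compare residue classes. If $N\le N'<N+M$, an attack on $S_{N'}$ is also an attack on $S_N$. Its worst-case guarantee is preserved, and its success probability against a uniform secret changes by $O(1/N)$. So a smaller exponent in one class would contradict (W2) or (T2) in another. The exponents therefore do not depend on the residue. ∎

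This solves both problems of Section 4 for Presburger models. Separating the cases $\sigma=0$ and $\sigma>0$ gives the following.

**Corollary 1** (dichotomy). *For a Presburger timing model, a design valuation and a uniform secret, exactly one of the following holds.*

1. *A randomized attack running in time $\mathrm{poly}(n)$ wins with probability $\Omega(1)$.*
2. *For some $c>0$ and all large $n$, every attack with at most $2^{cn}$ runs wins with probability at most $2^{-cn}$.*

*The design valuations in each case form a computable Presburger set.*

The exponents in Example 1 are integers, but this is not so in general.

**Proposition 5.** *Every non-negative rational is the worst-case exponent of an acyclic PTA with a single duration for each valuation.*

*Proof.* For the exponent 0, take Example 1 with $\epsilon=0$ and $p=2$. For the exponent $a/b$ with $a,b\ge1$, let the secret consist of vectors $s_1,\dots,s_b\in\mathbb N^a$. Put $m_0=1$ and $m_i=1+\|s_i\|$. Besides its guess, an input contains an index $i$, a vector $z\in\mathbb N^a$, and the position of one of the $ab$ secret integers. It *hits* if $\|s_i-z\|<m_{i-1}$. The execution time is one plus the selected integer on a hit, and 0 otherwise. This needs only finitely many linear tests and one delay.

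Let $T=N^{1/b}$. Since $m_b\le N$, some $i$ satisfies $m_i\le Tm_{i-1}$. Try every $i$, every power of two $w\le N$, and every $z\in\{0,w,\dots,\lceil2T\rceil w\}^a$. For the right $i$ and for $w\le m_{i-1}<2w$, the vector $z=w\lfloor s_i/w\rfloor$ is among these and hits. After a hit, $ab+1$ more runs read and guess the secret. The total is $O(nT^a)$.

Conversely, let $T$ be an integer, and draw the $s_i$ independently and uniformly from $\{0,\dots,T^i-1\}^a$. A fixed input hits with probability at most $(2/T)^a$, and wins with probability at most $T^{-a}$. Until one of these events occurs, all observations are 0. So $q$ runs win with probability $O(q/T^a)$, and $\rho=a/b$. ∎

### 7.3 Opacity over several runs

Opacity concerns deducing a private fact, without any means of checking a guess. Let $g(d,s)$ be a Presburger function, for instance a bit telling whether a given input leads to the private location. Let $Q(d,N)$ be the least worst-case number of runs with which a deterministic attacker, using only $O$, determines $g(d,s)$ for all $s\in S_N$.

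If two secrets with different values of $g$ have the same observations on all inputs, then $Q=\infty$ for large $N$. This is a Presburger condition on $d$.

**Theorem 3** (deduction). *Let $O$ and $g$ be Presburger. One can compute a finite Presburger partition of the remaining design valuations, and a rational $\alpha$ for each part, such that $1+Q(d,N)$ is within a factor $\mathrm{poly}(n)$ of $N^\alpha$ for each fixed $d$ in that part.*

*Proof.* In the context $\pi=(d,N,p)$, take as universe the pairs of secrets in $S_N$ with different values of $g$. An input $x$ covers a pair if at least one member has an observation different from $\mathit{pred}_p(x)$. Each pair is covered by an input that separates it. Bound the inputs as in Section 6.1, and let $\tau^*(d,N)=\max_p\tau(\pi)$. By Theorem 1 and Lemma 2, $1+\tau^*$ is tame. We claim that
$$\tau^*\le Q\le(2kn+1)\,\tau^*.$$

For the lower bound, answer an optimal attacker with $\mathit{pred}_p$ for at most $Q$ runs. If its inputs left a pair uncovered, both members would yield this interaction, and the attacker would be wrong on one of them.

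For the upper bound, choose a sample $p$ that is representative of the secrets consistent with the observations so far. Submit all inputs of an optimal cover for $p$. If every answer is as predicted, no pair remains consistent, so $g$ is determined. Otherwise, at most two thirds of the candidates remain, and this can happen at most $2kn$ times.

Now apply Lemma 3 to $1+\tau^*$, extended by 1 to the other valuations. The exponent does not depend on the residue of $N$, because $Q$ is non-decreasing in $N$. ∎

In particular, $g(d,s)$ may be the least secret indistinguishable from $s$. Theorem 3 then says that the membership-query complexity of every Presburger-definable concept class, with parameters below $N$, has a computable rational exponent.

## 8 Noisy measurements

In a *noise model*, each run returns an independent sample from a distribution determined by $d$, $x$ and $O(d,s,x)$. The noise model is *decodable* if, for $s\in S_N$ and $\|x\|=O(N)$, a polynomial-time procedure recovers $O(d,s,x)$ with probability at least $2/3$ from $\mathrm{poly}(n)$ samples.

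**Example 2.** In [AS19], each instruction adds a delay in $[0,\epsilon]$. Take a deterministic loop-free program with integer sleeps and a fixed rational $\epsilon>0$, and let these delays be independent and uniform. A run with $j$ instructions and total sleep $T$ has $\mathit{Dur}=[T,T+j\epsilon]$, which determines the distribution. The mean is $T+j\epsilon/2$ and the variance is $j\epsilon^2/12$. Since $j$ is bounded, a constant number of samples determines the integers $j$ and $T$ with probability at least $2/3$. This noise is therefore decodable.

**Proposition 6** (random noise). *With the exponents of Theorem 2, (W2) and (T2) hold under every noise model. Under every decodable noise model, (W1) and (T1) hold as well, including the time bounds.*

*Proof.* An attacker with exact observations can simulate the noise, so the lower bounds carry over.

For the upper bounds, replace each observation in Algorithm 1 with the majority of $O(n)$ independent decodings, so that it is wrong with probability at most $N^{-k-1}$. The exact algorithm wins with probability at least $3/4$ within $h(s)\,\mathrm{poly}(n)\le N^k\,\mathrm{poly}(n)$ rounds. The probability of an error in these rounds tends to 0. ∎

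The lower bounds also hold when an adversary picks each duration in $\mathit{Dur}$, since it can make its choice a fixed function of this set. The exponents, however, need not exist in that setting.

**Proposition 7** (adversarial noise). *There is an acyclic PTA that has no worst-case exponent when an adversary picks the durations.*

*Proof.* Let $r_3(N)$ be the size of a largest subset $Z$ of $\{0,\dots,N-1\}$ with no non-trivial three-term arithmetic progression. The secret is a pair $(s_1,s_2)$. Besides its guess, an input describes a progression $a_0<a_1<a_2$. The possible durations are the indices $j\in\{0,1,2\}$ with $a_j\ne s_1$.

While the candidates for $s_1$ contain a progression, one run eliminates a candidate. So at most $N$ runs leave at most $r_3(N)$ candidates, and $Nr_3(N)$ guesses finish the attack.

Conversely, the adversary can always return the least $j$ with $a_j\notin Z$. This answer is valid for all the $Nr_3(N)$ secrets with $s_1\in Z$, and does not distinguish them. The optimal cost is thus $\Theta(Nr_3(N))$.

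We have $r_3(N)=N^{1-o(1)}$ [Beh46], whereas $r_3(N)=o(N/n^c)$ for every $c$ [KM23]. So this cost is not within a factor $\mathrm{poly}(n)$ of any power of $N$. ∎

## 9 Conclusion

For Presburger-definable timing with exact or decodable observations, the cost of an optimal adaptive attack has computable rational exponents. A single efficient attack attains them, and the integer delays that guarantee a given exponent can be synthesized exactly.

**Theory.** We have not bounded the cost of computing the exponents in the size of the model, and our estimates leave the polynomial factors in $n$ undetermined. Noise whose amplitude grows with $N$, such as large random padding, is not covered by our upper bounds. Nor do we treat secrets made of an unbounded number of integers.

**Applications.** The procedure has not been implemented. Its input is the union of polyhedra that parametric timed model checkers already produce. A natural next step is to run it on the program benchmarks of [AS19] and compare the exponents with their vulnerability labels.
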